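# A Mehrotra-Type Predictor-Corrector Algorithm with a Rank-Dependent Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mehrotra-type algorithm of Liu and Wu multiplies every component of its second-order term by one number, the smallest ratio in the ratio test of the predictor. We ask what happens if each component is damped by its own ratio. This leads to a deterministic algorithm in which an iteration consists of one factorization and $O(\log^3 n)$ corrections. In exact arithmetic, from a point of the Ai–Zhang wide neighborhood with fixed parameters $\tau\le 1/4$ and $\beta<1$, it reduces the duality gap by a factor $\varepsilon\le 1/2$ in

$$O\big(\min\{\sqrt n\,\log(1/\varepsilon),\ (d+1)\log n\,\log(n/\varepsilon)\}\big)$$

iterations. Here the problem has $n$ variables and $m$ equations, and $d\le\min\{m,n-m\}$ is the rank of the nonbasic part of any simplex tableau. A numerical rank of the tableau, scaled by the starting point, may be used instead. The algorithm does not know $d$ and computes no leverage scores or Lewis weights.

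**Key words:** linear programming, interior point methods, Mehrotra-type predictor-corrector algorithm, wide neighborhood, rank-dependent complexity.

## 0 Introduction

We consider the pair of linear programs

$$(\mathrm P)\ \ \min c^Tx,\ \ Ax=b,\ x\ge 0,\qquad(\mathrm D)\ \ \max b^Ty,\ \ A^Ty+s=c,\ s\ge 0,$$

where $A\in R^{m\times n}$ has rank $m$ and $1\le m<n$. Let $F_{++}$ be the set of feasible triples $(x,y,s)$ with $x,s>0$, and let $\mu=x^Ts/n$. The points of $F_{++}$ with $xs=\mu e$ form the central path. A path-following method lowers $\mu$ from $\mu_0$ to $\varepsilon\mu_0$ while staying in a neighborhood of this path. We write $L=\ln(1/\varepsilon)$.

Most implementations use the corrector of Mehrotra [1]. Salahi, Peng and Terlaky [2] scaled this corrector by the predictor step length and obtained $O(nL)$ iterations. Ai and Zhang [3] introduced a wide neighborhood in which $O(\sqrt nL)$ iterations suffice. Liu and Wu [4] combined the two ideas and proved the bound $O(\sqrt nL)$ for a Mehrotra-type algorithm.

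These bounds do not improve when $m$ is small. Deza, Nematollahi and Terlaky [5] constructed redundant Klee–Minty cubes with $\log n=O(m)$ on which methods that follow the central path closely need $2^m-1$ iterations.

The known ways to benefit from a small $m$ change the barrier. The volumetric methods of Vaidya, refined by Anstreicher [6], take $O((mn)^{1/4}L)$ or $O(mL)$ iterations. They need the leverage scores, that is, the diagonal of a projection matrix, in every iteration. Lee and Sidford [7] reach $\tilde O(\sqrt mL)$ iterations with $\tilde O(1)$ linear systems each, using randomized estimates of Lewis weights. A primal-dual method of this kind is given in [8]. For deterministic interior point methods that use $\tilde O(1)$ linear systems and nearly linear further work per iteration, the best bound known to us for general problems is $O(\sqrt nL)$, however small $m$ is.

In this paper we obtain a rank-dependent bound by changing the corrector. In [4], all components of the second-order term are damped by the smallest ratio in the ratio test. We damp each component by its own ratio, add a threshold and a small discount, and repeat the correction. The resulting algorithm stays in the Ai–Zhang neighborhood without a centering direction and keeps the bound $O(\sqrt nL)$. For fixed neighborhood parameters it also stops within

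$$O\big(L+d\log n\,(\log n+L)\big)$$

iterations, where $d=\operatorname{rank}(A_B^{-1}A_N)$ for any basis $B$ with complement $N$.

Up to logarithmic factors, this improves on the deterministic bound when $d<\sqrt n$, and on the randomized bound of [7] when $d<\sqrt m$. On the cubes of [5] it is $O(m^2(m+L))$. The number $d$ can be bounded while $m=n-m=n/2$, as it is for the constraints $Gz\le b$, $z\ge0$ with a square matrix $G$ of bounded rank. Theorem 2 proves the bound with a numerical rank in place of $d$, and Corollary 1 applies it to a family in which $G$ has full rank.

Several ingredients have precedents. Repeated Mehrotra corrections appear in [9], and Gondzio [10] corrects only outlying components. Mądry [11] increases the weights of congested constraints in flow problems, which is also the effect of our corrector. Our inner loop is a discounted iteration of Douglas–Rachford type [12]. The final counting argument is a volume version of the determinant argument that bounds the eluder dimension of linear functions [13]. The new point is that the corrector makes all primal and dual variables almost nondecreasing, apart from a slow common decay (Theorem 1). Such a sequence cannot make many large moves in a space of low dimension.

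*Notation.* The vector of ones is $e$. Products, quotients, absolute values, maxima and inequalities of vectors are componentwise. We put $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\tilde O$ hides powers of $\log n$. Arithmetic is exact.

## 1 The Mehrotra-type predictor-corrector algorithm

For $\tau,\beta\in(0,1)$, the Ai–Zhang neighborhood is

$$\mathcal N(\tau,\beta)=\{(x,y,s)\in F_{++}:\ \|(\tau\mu e-xs)^+\|\le\beta\tau\mu\}.$$

Its points satisfy $xs\ge(1-\beta)\tau\mu e$. All our directions solve a system of the form

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=(\tau\mu e-xs)^-+r.\tag{1}$$

The choice $r=0$ gives the gap-reducing predictor direction of [3, 4]. For this direction let

$$a_i=\max\{a\in[0,1]:\ x_i+a\Delta x_i\ge0,\ s_i+a\Delta s_i\ge0\}.$$

The corrector of [4] corresponds to $r_i=-(\min_ja_j)\,\Delta x_i\Delta s_i$. If component $i$ uses its own ratio instead, then

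$$-a_i\Delta x_i\Delta s_i=\max\{s_i\Delta x_i,\ x_i\Delta s_i\}\qquad\text{whenever }a_i<1.$$

For example, if $a_i=-x_i/\Delta x_i$, both sides equal $x_i\Delta s_i$. The quadratic term has thus become piecewise linear. We keep the part of this maximum that exceeds $x_is_i$, and discount it by a factor $1-\delta$:

$$\hat r=(1-\delta)\big(\max\{s\Delta x,\ x\Delta s\}-xs\big)^+.\tag{2}$$

**Algorithm 1**

**Step 0.** Take $0<\varepsilon\le1/2$, $0<\gamma\le\tau\le1/4$ and $(x^0,y^0,s^0)\in F_{++}$ with $x^0s^0\ge\gamma\mu_0e$. Put $\Lambda=\ln(n/\gamma)$, $\delta=\Lambda^{-2}$ and $k=0$.

**Step 1.** If $\mu_k\le\varepsilon\mu_0$, stop. Otherwise write $(x,y,s)=(x^k,y^k,s^k)$.

**Step 2 (predictor).** Solve (1) with $r=0$.

**Step 3 (corrector).** Compute $\hat r$ from (2). If $|\hat r-r|\le xs/8$, go to Step 4. Otherwise put $r=\hat r$, solve (1) again, and repeat Step 3.

**Step 4.** Put

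$$\alpha_k=\frac{1}{24\sqrt{\max\{1,\ \|\Delta x\Delta s/(xs)\|_\infty\}}}\tag{3}$$

and $(x^{k+1},y^{k+1},s^{k+1})=(x,y,s)+\alpha_k(\Delta x,\Delta y,\Delta s)$. Increase $k$ by one and go to Step 1.

Every point of $F_{++}$ is an admissible start for some $\gamma$. For a point of $\mathcal N(\tau,\beta)$ we take $\gamma=(1-\beta)\tau$. All systems within one iteration have the same matrix. Since $n/\gamma\ge8$, we have $\Lambda\ge\ln8>2$ and $\delta<1/4$.

In the rest of this section we study one iteration, starting at a point of $F_{++}$ with $xs\ge\gamma\mu e$. Put

$$\omega=\frac{xs}{\mu},\qquad g=\frac{(\tau\mu e-xs)^-}{xs},\qquad\varphi=\frac r{xs},\qquad u=\frac{\Delta x}x,\qquad v=\frac{\Delta s}s.$$

Then $\gamma\le\omega_i\le n$, $\sum_i\omega_i=n$, $-1\le g_i\le0$ and $\varphi\ge0$. By (1),

$$u+v=g+\varphi,\qquad\sum_i\omega_iu_iv_i=0.\tag{4}$$

**Lemma 1.** *Steps 2 and 3 solve system (1) at most $2\Lambda^3$ times.*

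**Proof.** Let $\|z\|_\omega^2=\sum_i\omega_iz_i^2$. Let $F(\varphi)=(1-\delta)(\max\{u,v\}-e)^+$, where $(u,v)$ is the solution belonging to $\varphi$. The algorithm generates $\varphi^0=0$ and $\varphi^{j+1}=F(\varphi^j)$ until $\|\varphi^{j+1}-\varphi^j\|_\infty\le1/8$.

Let $(\tilde u,\tilde v)$ belong to $\tilde\varphi$. The first two equations of (1) give $\sum_i\omega_i(u_i-\tilde u_i)(v_i-\tilde v_i)=0$. Hence

$$\|F(\varphi)-F(\tilde\varphi)\|_\omega^2\le(1-\delta)^2\big(\|u-\tilde u\|_\omega^2+\|v-\tilde v\|_\omega^2\big)=(1-\delta)^2\|\varphi-\tilde\varphi\|_\omega^2.$$

Similarly, $F(0)^2\le u^2+v^2$ for the predictor, so $\|\varphi^1\|_\omega\le\|g\|_\omega\le\sqrt n$. Since $\omega\ge\gamma e$,

$$\|\varphi^{j+1}-\varphi^j\|_\infty\le(1-\delta)^j\sqrt{n/\gamma}\le\exp(\Lambda/2-j/\Lambda^2).$$

For $j\ge\frac32\Lambda^3$ this is at most $\exp(-\Lambda)\le1/8$. So at most $\frac32\Lambda^3+2\le2\Lambda^3$ systems are solved. ∎

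From now on $\varphi,u,v$ refer to the direction used in Step 4. Put

$$p=\max\{u,v\},\qquad q=-\min\{u,v\}.$$

Then $p+q\ge0$, and

$$uv=-pq,\qquad q=p-g-\varphi,\qquad|\varphi_i-(1-\delta)(p_i-1)^+|\le\tfrac18.\tag{5}$$

**Lemma 2.** *For every index $i$:*

(i) *$u_iv_i\le1/4$, and if $p_i\ge1$ then $q_i\ge7/8$;*

(ii) *if $p_i<3$, then $q_i\le21/8$ and $|u_iv_i|<8$;*

(iii) *if $p_i\ge3$, then $\varphi_i\ge\frac{11}{24}p_i$ and $\delta p_i\le q_i\le\min\{p_i,\ 3+\delta p_i\}$.*

**Proof.** If $p_i\le1$, then $0\le\varphi_i\le1/8$. Hence $|u_i+v_i|\le1$, which gives $u_iv_i\le1/4$. Also $q_i\le2$ by (5). If $p_i\ge1$, then (5) gives

$$\tfrac78+\delta(p_i-1)\le q_i\le\tfrac{17}8+\delta(p_i-1),\tag{6}$$

and so $u_iv_i<0$. This proves (i) and the first part of (ii). The numbers $p_i,q_i$ are not both negative. Therefore $p_i<3$ implies $p_iq_i\le63/8$, which together with (i) completes (ii).

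If $p_i\ge3$, then $\varphi_i\ge\frac34(p_i-1)-\frac18\ge\frac{11}{24}p_i>1$. Thus $g_i+\varphi_i>0$ and $q_i\le p_i$. The other bounds in (iii) follow from (6). ∎

Let $\alpha$ be the step length (3). Primes denote quantities at the new point.

**Lemma 3.** *We have $\frac1{12}\sqrt{\gamma/n}\le\alpha\le\frac1{24}$ and $\mu'\le(1-\alpha/3)\mu$.*

**Proof.** By (4) and Lemma 2(i),

$$\sum_i\omega_i(p_iq_i)^+=\sum_i\omega_i(u_iv_i)^+\le n/4.$$

Hence $\|uv\|_\infty\le n/(4\gamma)$, which gives the bounds on $\alpha$. By (5) and Lemma 2(i),

$$\sum_i\omega_i\varphi_i\le\frac n8+\sum_{p_i\ge1}\omega_ip_i\le\frac n8+\frac87\cdot\frac n4=\frac{23}{56}n.$$

Moreover $\sum_i\omega_ig_i\le\sum_i(\tau-\omega_i)\le-\frac34n$. Therefore

$$\frac{\mu'}\mu=1+\frac\alpha n\sum_i\omega_i(g_i+\varphi_i)\le1-\frac{19}{56}\alpha\le1-\frac\alpha3.\qquad∎$$

**Lemma 4.** *If $\alpha<1/68$, there is an index $i$ with $\alpha\min\{|u_i|,|v_i|\}\ge1/(24\Lambda)$.*

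**Proof.** By (3), some $i$ has $|u_iv_i|=(24\alpha)^{-2}>8$. Lemma 2(ii) gives $p_i\ge3$. By Lemma 2(iii), $\min\{|u_i|,|v_i|\}=q_i$ and $q_i^2\ge\delta p_iq_i=(24\alpha\Lambda)^{-2}$. ∎

**Theorem 1.** *The following hold.*

(i) *$\alpha q\le e/8$, and the new point belongs to $F_{++}$.*

(ii) *$\omega'\ge\min\{\omega,\tau e\}$. In particular $\omega'\ge\gamma e$, and if the old point lies in $\mathcal N(\tau,\beta)$, so does the new one.*

(iii) *For every $i$,*

$$\alpha q_i^+\le5\alpha+\frac2\Lambda\ln\frac{\omega_i'}{\omega_i}.\tag{7}$$

**Proof.** (i) If $p_i<3$, then $\alpha q_i\le\frac{21}{8\cdot24}<\frac18$. If $p_i\ge3$, then $\alpha q_i\le\alpha\sqrt{p_iq_i}\le\frac1{24}$. Hence $x'\ge\frac78x$ and $s'\ge\frac78s$. The equality constraints are preserved by (1).

(ii) Put $\bar p_i=p_i$ if $p_i\ge3$, and $\bar p_i=0$ otherwise. We claim that

$$\frac{x_i's_i'}{x_is_i}=1+\alpha g_i+\alpha\varphi_i-\alpha^2p_iq_i\ \ge\ 1+\alpha g_i-\frac\alpha3+\frac{\alpha\bar p_i}3.\tag{8}$$

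If $p_i<3$, this follows from $\varphi_i\ge0$ and $\alpha^2p_iq_i\le8\alpha^2\le\alpha/3$. If $p_i\ge3$, it follows from $\varphi_i-\alpha p_iq_i\ge(\frac{11}{24}-\frac1{24})p_i$.

By (8) and Lemma 3,

$$\omega_i'\ge\frac{\omega_i(1+\alpha g_i-\alpha/3)}{1-\alpha/3}.$$

If $\omega_i\le\tau$, then $g_i=0$ and $\omega_i'\ge\omega_i$. If $\omega_i>\tau$, the numerator equals $(1-\frac43\alpha)\omega_i+\alpha\tau\ge(1-\alpha/3)\tau$, so $\omega_i'\ge\tau$. It follows that $(\tau e-\omega')^+\le(\tau e-\omega)^+$, which gives the statement about $\mathcal N(\tau,\beta)$.

(iii) From (8), $g_i\ge-1$ and $\mu'\le\mu$ we obtain

$$\frac{\omega_i'}{\omega_i}\ge\Big(1-\frac{4\alpha}3\Big)\Big(1+\frac{\alpha\bar p_i}3\Big)\ge\exp(-2\alpha)\Big(1+\frac{\alpha\bar p_i}3\Big).$$

If $p_i\ge3$, then $\delta p_i^2\le p_iq_i\le(24\alpha)^{-2}$. Thus $\alpha\bar p_i\le\Lambda/24$ for all $i$. Using $\ln(1+z)\ge z/(1+z)$ and $\Lambda>2$,

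$$\ln\frac{\omega_i'}{\omega_i}+2\alpha\ge\frac{\alpha\bar p_i}{3+\alpha\bar p_i}\ge\frac{\alpha\bar p_i}{2\Lambda}.$$

Lemma 2 gives $q_i^+\le3+\bar p_i/\Lambda^2$. Therefore

$$\alpha q_i^+\le3\alpha+\frac2\Lambda\Big(\ln\frac{\omega_i'}{\omega_i}+2\alpha\Big)\le5\alpha+\frac2\Lambda\ln\frac{\omega_i'}{\omega_i}.\qquad∎$$

By induction, these results hold in every iteration. The left side of (7) bounds the relative decrease of both $x_i$ and $s_i$. The last term telescopes, and its sum over any run of consecutive iterations is at most $2$, because $\gamma\le\omega_i\le n$. So during a long sequence of very short steps, no variable can oscillate much.

## 2 Polynomial complexity of the algorithm

Fix any basis $B$ of $A$, with complement $N$. Let $D=\operatorname{diag}(\sqrt{x^0/s^0})$, and put

$$\hat G=D_B^{-1}A_B^{-1}A_ND_N,\qquad\eta=\frac\varepsilon{400}\Big(\frac\gamma n\Big)^{5/2}.\tag{9}$$

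Let $d$ be the number of singular values of $\hat G$ that exceed $\eta$. Then

$$d\le\operatorname{rank}(A_B^{-1}A_N)\le\min\{m,n-m\}.$$

The basis and the number $d$ are used only in the analysis.

We need an elementary volume estimate. For a convex body $Z=-Z$, let $\|\cdot\|_Z$ be the norm whose unit ball is $Z$.

**Lemma 5.** *Let $Z=-Z$ be a convex body in a Euclidean space $E$ of positive dimension, and let $h\in E$. Then*

$$\operatorname{vol}(Z+[-h,h])\ge(1+\|h\|_Z)\operatorname{vol}Z.$$

**Proof.** Let $h\ne0$. If $z$ and $z+th$ lie in $Z$, then so does $th/2$. Hence every chord of $Z$ parallel to $h$ has length at most $2\|h\|/\|h\|_Z$. Adding the segment $[-h,h]$ lengthens each such chord by $2\|h\|$. The claim follows from Fubini's theorem. ∎

**Theorem 2.** *Under the conditions of Step 0, Algorithm 1 stops after*

$$K\le\min\Big\{48\sqrt{n/\gamma}\;L,\ \ 272L+Cd\Lambda(\Lambda+7+64L)\Big\}$$

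*iterations, where $C=192\exp(6)$. Each iteration solves at most $2\Lambda^3$ systems with a common matrix.*

*In particular, fix $\tau\in(0,1/4]$ and $\beta\in(0,1)$, start in $\mathcal N(\tau,\beta)$, and take $\gamma=(1-\beta)\tau$. Then all iterates lie in $\mathcal N(\tau,\beta)$, and*

$$K=O\big(\min\{\sqrt n\,L,\ \ L+d\log n\,(\log n+L)\}\big).$$

**Proof.** The statements on the number of systems and on the neighborhood are Lemma 1 and Theorem 1(ii). By Lemma 3, $K$ is finite. Since $\mu_{K-1}>\varepsilon\mu_0$, the same lemma gives

$$t:=\sum_{k<K}\alpha_k\le3L+\tfrac1{24}\le4L.\tag{10}$$

The lower bound on $\alpha_k$ now yields $K\le48\sqrt{n/\gamma}\,L$.

Call iteration $k$ *short* if $\alpha_k<1/68$. By (10), at most $272L$ iterations are not short. For each short iteration fix an index $i_k$ as in Lemma 4. It remains to count the short iterations.

*(a) Normalization.* Replace $A,x,s$ by $AD$, $D^{-1}x/\sqrt{\mu_0}$, $Ds/\sqrt{\mu_0}$, and rescale $b,c,y$ accordingly. This changes none of $u,v,\omega,\alpha$. We now have

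$$\mu_0=1,\qquad x^0=s^0\ge\sqrt\gamma\,e,\qquad A_B^{-1}A_N=\hat G,$$

and every direction satisfies

$$\Delta x_B=-\hat G\Delta x_N,\qquad\Delta s_N=\hat G^T\Delta s_B.\tag{11}$$

From $(x^k-x^0)^T(s^k-s^0)=0$ we get $(s^0)^Tx^k+(x^0)^Ts^k=n(1+\mu_k)\le2n$. With $R=2n/\sqrt\gamma$, it follows that for $k\le K$,

$$\|x^k\|_1,\ \|s^k\|_1\le R,\qquad x^k\le\frac{2n}\gamma x^0,\qquad s^k\le\frac{2n}\gamma s^0.\tag{12}$$

For $k<K$ we have $x_i^ks_i^k\ge\gamma\varepsilon$, and therefore

$$x_i^k,\ s_i^k\ge\gamma\varepsilon/R.\tag{13}$$

*(b) The steps lie close to a subspace of dimension $d$.* Truncating the singular value decomposition gives a matrix $G_0$ of rank $d$ with $\|\hat G-G_0\|\le\eta$. Let $E$ be the range of $G_0^T$. For $k<K$ put

$$h^k=G_0^T(s^{k+1}-s^k)_B\in E.$$

By (9) and (11)–(13), for $i\in N$,

$$|h_i^k-\alpha_kv_i^ks_i^k|\le2\eta R\le\frac{2\eta R^2}{\gamma\varepsilon}\,s_i^k\le\vartheta s_i^k,\qquad\text{where }\ \vartheta=\frac1{48}\sqrt{\frac\gamma n}.\tag{14}$$

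Lemma 3 gives $\vartheta\le\alpha_k$. Since $\sqrt{n/\gamma}=\exp(\Lambda/2)\ge\Lambda$, we also have $\vartheta\le1/(48\Lambda)$. So if iteration $k$ is short and $i=i_k\in N$, then Lemma 4 and (14) give

$$|h_i^k|\ge\frac{s_i^k}{48\Lambda}.\tag{15}$$

If $d=0$, then $h^k=0$ and there is no such iteration. Assume therefore that $d\ge1$.

*(c) A sequence of convex bodies.* Define symmetric convex bodies in $E$ by

$$Z_0=\{z\in E:\ |z|\le s_N^0\},\qquad Z_{k+1}=\exp(-16\alpha_k)\big(Z_k+[-h^k,h^k]\big).$$

Put $T_i^k=(\omega_i^k/\gamma)^{6/\Lambda}$, so that $1\le T_i^k\le\exp(6)$. We claim that

$$|z_i|\le T_i^ks_i^k\qquad\text{for all }z\in Z_k,\ i\in N,\ k\le K.\tag{16}$$

This is clear for $k=0$. Assume it for some $k<K$, and let $z\in Z_k+[-h^k,h^k]$. By (14), $T_i^k\ge1$ and $\vartheta\le\alpha_k$,

$$\frac{|z_i|}{s_i^{k+1}}\le\frac{T_i^k+\alpha_k|v_i^k|+\vartheta}{1+\alpha_kv_i^k}\le T_i^k\exp(\alpha_k)\,\frac{1+\alpha_k|v_i^k|}{1+\alpha_kv_i^k}.$$

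The last fraction equals $1$ if $v_i^k\ge0$. If $v_i^k<0$, then $\alpha_k|v_i^k|\le\alpha_kq_i^k\le1/8$, and the fraction is at most $1+3\alpha_kq_i^k$. In both cases it is at most $\exp(3\alpha_k(q_i^k)^+)$. By (7),

$$\frac{|z_i|}{s_i^{k+1}}\le T_i^k\exp(16\alpha_k)\Big(\frac{\omega_i^{k+1}}{\omega_i^k}\Big)^{6/\Lambda}=\exp(16\alpha_k)\,T_i^{k+1}.$$

This proves (16) for $k+1$.

*(d) Comparison of volumes.* By (12) and (16),

$$Z_K\subseteq\frac{2n}{\gamma}\exp(6)\,Z_0\subseteq\exp(\Lambda+7)\,Z_0.$$

On the other hand, Lemma 5 gives

$$\operatorname{vol}Z_K\ge\exp(-16dt)\prod_{k<K}\big(1+\|h^k\|_{Z_k}\big)\operatorname{vol}Z_0.$$

Together with (10), these yield

$$\sum_{k<K}\ln\big(1+\|h^k\|_{Z_k}\big)\le d(\Lambda+7+64L).\tag{17}$$

If iteration $k$ is short and $i_k\in N$, then (15) and (16) imply $\|h^k\|_{Z_k}\ge\exp(-6)/(48\Lambda)$. Its term in (17) is therefore at least $\exp(-6)/(96\Lambda)$. Hence there are at most $\frac C2d\Lambda(\Lambda+7+64L)$ such iterations.

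*(e) The remaining indices.* For short iterations with $i_k\in B$, repeat (b)–(d) with $x_B$ and $u$ in place of $s_N$ and $v$. Take $E$ to be the range of $G_0$, and $h^k=-G_0(x^{k+1}-x^k)_N$. Lemma 4, Theorem 1, (12) and (13) are symmetric in $x$ and $s$, so the same bound results. Adding the three counts proves the theorem. ∎

We finish with matrix games, where $m=n-m=n/2$. After a shift and a rescaling of the payoffs, a square zero-sum game has a matrix $G\in[1,2]^{\ell\times\ell}$. It is solved by the linear program

$$\min\ -e^Tz,\qquad Gz+z'=e,\qquad z,z'\ge0.\tag{18}$$

**Corollary 1.** *Apply Algorithm 1 to (18) with $\tau=1/4$ and $\gamma=1/6$, starting from $z=e/(4\ell)$ and $y=-2e/\ell$. If $G$ is entrywise within $\eta$ of a matrix of rank $\rho\ge1$, then $K=O(\rho\log n\log(n/\varepsilon))$.*

*For example, let $G_{ij}=1+\exp(-(\xi_i-\xi_j)^2)$ with distinct $\xi_1,\dots,\xi_\ell\in[0,1]$. Then $G$ is nonsingular, and $K=O(\log n\log^2(n/\varepsilon))$.*

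**Proof.** Let $B$ consist of the variables $z'$. At the starting point,

$$\tfrac12e\le z'\le\tfrac34e,\qquad s_B=2e/\ell,\qquad e\le s_N\le3e.$$

All products $x_is_i$ lie in $[\frac1{4\ell},\frac3{2\ell}]$, so $\gamma=1/6$ is admissible. Moreover $\|D_B^{-1}\|\le2/\sqrt\ell$ and $\|D_N\|\le1/(2\sqrt\ell)$. An $\ell\times\ell$ matrix with entries bounded by $\eta$ has norm at most $\ell\eta$. Hence $\hat G$ is within $\eta$ of a matrix of rank $\rho$ in the spectral norm. So $d\le\rho$, and Theorem 2 applies.

In the example, $G$ is positive definite because the Gaussian kernel is. Write

$$G_{ij}=1+\exp(-\xi_i^2)\exp(-\xi_j^2)\exp(2\xi_i\xi_j),$$

and keep $\nu$ terms of the Taylor series of the last factor. The result has rank at most $\nu+1$, and its entrywise error is at most $2^\nu/\nu!$. This is below $\eta$ for some $\nu=O(\log(n/\varepsilon))$. ∎

Our results are worst-case bounds with large constants, and we make no claim about practical speed. When $d\ge\sqrt n$, the bound on the number of factorizations has the same order as in [4], while the bound on the number of solves is larger by a factor $O(\log^3n)$. We have not determined whether the original algorithm of [4], with one corrector and an exact plane search, admits a rank-dependent bound.

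## References

[1] Mehrotra S. On the implementation of a primal-dual interior point method. SIAM J Optim, 1992, 2: 575–601.

[2] Salahi M, Peng J, Terlaky T. On Mehrotra-type predictor-corrector algorithms. SIAM J Optim, 2007, 18: 1377–1397.

[3] Ai W, Zhang S. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J Optim, 2005, 16: 400–417.

[4] Liu C, Wu D. A new Mehrotra-type predictor-corrector algorithm for linear programming (in Chinese). 2015. DOI: 10.19789/j.1004-9398.2015.01.002.

[5] Deza A, Nematollahi E, Terlaky T. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math Program, 2008, 113: 1–14.

[6] Anstreicher K M. Volumetric path following algorithms for linear programming. Math Program, 1997, 76: 245–263.

[7] Lee Y T, Sidford A. Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033, 2019.

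[8] van den Brand J, Lee Y T, Sidford A, Song Z. Solving tall dense linear programs in nearly linear time. arXiv:2002.02304, 2020.

[9] Carpenter T J, Lustig I J, Mulvey J M, Shanno D F. Higher-order predictor-corrector interior point methods with application to quadratic objectives. SIAM J Optim, 1993, 3: 696–725.

[10] Gondzio J. Multiple centrality corrections in a primal-dual method for linear programming. Comput Optim Appl, 1996, 6: 137–156.

[11] Mądry A. Navigating central path with electrical flows: from flows to matchings, and back. Proc 54th FOCS, 2013: 253–262.

[12] Lions P L, Mercier B. Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal, 1979, 16: 964–979.

[13] Russo D, Van Roy B. Eluder dimension and the sample complexity of optimistic exploration. Advances in Neural Information Processing Systems 26, 2013.
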